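# MINIMAX ANALYSIS OF A HUBERIZED LASSO FOR HIGH-DIMENSIONAL AUTOREGRESSION WITH INFINITE VARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an autoregression, today's outlier is tomorrow's leverage point. Existing high-dimensional theory gives rates no faster than the Gaussian one, and mostly requires finite variance. We determine the minimax entrywise rate for a stable \(p\)-dimensional vector autoregression with independent symmetric innovations, which need not have a variance or even a mean. The rate is the solution \(r\) of \(E\min(1,r^2e^2)=(\log p)/n\). For tail index \(\nu<2\) this is \(((\log p)/n)^{1/\nu}\), so heavy tails make the problem easier. The ordinary Huberized LASSO can fail to recover even the signs of coefficients of constant size, whatever its penalty weights. We construct a whitened version that attains the minimax rate in polynomial time, without knowing the tail index, once \(n\ge C\log p\). It selects the true model at the smallest possible order of signal strength, and it yields asymptotically normal test statistics.

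***Index Terms***— Vector autoregression, Huberized LASSO, infinite variance, minimax rate, model selection consistency, asymptotic normality.

## 1. INTRODUCTION

This paper is about recovering the \(p\times p\) transition matrix \(A\) of the stationary vector autoregression
\[
x_t=Ax_{t-1}+e_t \tag{1}
\]
from \(x_0,\dots,x_n\). The innovations \(e_{t,j}\) are independent copies of a symmetric random variable \(e\), and \(p\) may be far larger than \(n\). The non-zero entries of \(A\) form the graph of lagged influences among the \(p\) series.

The Huberized LASSO with penalty weights \(\lambda_{ij}\in[0,\infty]\) estimates the \(i\)th row of \(A\) by
\[
\arg\min_b\ \sum_{t=1}^n L(x_{t,i}-bx_{t-1})+\sum_{j=1}^p\lambda_{ij}|b_j|. \tag{2}
\]
Here \(L(y)=y^2\) for \(|y|\le1\) and \(L(y)=2|y|-1\) otherwise. Thus \(L'=2\psi\), where \(\psi(y)=\max(-1,\min(y,1))\). Other Huber thresholds amount to rescaling the data.

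Chen, Wang and McKeown [1] analyzed this estimator in regression with fixed \(p\) and finite noise variance. They showed that large noise does little harm and that adaptive weights select the true model, and they named autoregressive and graphical models as intended applications. In (1), however, the noise also generates the predictors, so large noise could even help.

For a scalar series it does. Davis, Knight and Liu [2] proved that M-estimators converge at the rate \(n^{-1/\nu}\) when the tail index is \(\nu<2\). Normal limits were obtained by Ling [3] at the root-\(n\) rate and by Hill [4] at faster rates.

No such gain appears in the high-dimensional literature. For Gaussian innovations the rate per coefficient is \(\sqrt{(\log p)/n}\) [5, 6]. The robust methods of [7, 8, 9] assume at least finite variance and at best reproduce that rate. The quantile method of [10] treats jointly elliptical processes, also with no gain over the Gaussian rate. Wang et al. [11] allow infinite variance with a finite mean and prove excess risk bounds slower than root-\(n\). Several of these papers permit dependence among the coordinates of \(e_t\), which we do not. To our knowledge, the optimal rate in (1) under infinite variance was unknown, as was any efficient estimator faster than root-\(n\) for \(p\gg n\).

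The obstacle is that for large \(p\) every vector \(x_t\) has some huge coordinates, as in cellwise contamination [12]. Downweighting such vectors discards the whole sample. Clipping each coordinate destroys the linear relation at exactly the observations that carry most of the information.

We show that the answer is governed by one function. Let
\[
m(r)=E\psi(re)^2,\qquad m^{-1}(y)=\min\{r\ge0:m(r)\ge y\},\qquad r_n=m^{-1}\Big(\frac{\log p}{n}\Big). \tag{3}
\]
The quantity \(m(r)/r^2\) is the variance of the Huber score that appears in [1], taken at threshold \(1/r\). We prove that \(r_n\) is both the minimax entrywise error and the order of the smallest coefficients that permit exact model selection.

Section 2 defines the estimator and states the results. Section 3 works out examples, Section 4 concludes, and Section 5 contains the proofs.

We use the following notation. The \(i\)th row of \(A\) is \(A_i\). The vectors \(u,b,w\) are rows, and \(\|u\|_q^q=\sum_j|u_j|^q\) for all \(q>0\). The \(\sigma\)-field generated by \(\{e_s:s\le t\}\) is \(\mathcal F_t\), and \(\Rightarrow\) denotes convergence in distribution. We put \(\ell=\log p\) and assume throughout that \(p\ge\max(3,\log n)\).

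## 2. LIMITING BEHAVIOR OF THE WHITENED HUBERIZED LASSO

### 2.1. The estimator and its rate of convergence

Fix \(0<\gamma<\alpha<1\), \(0<\rho<1\) and \(K\ge1\). We call these four numbers the class constants and impose two conditions.

1. (Transition matrix assumption) For all \(k\ge0\), \(\max_i\sum_j|(A^k)_{ij}|^\gamma\le K\rho^k\). If \(\gamma\ge1/2\), we also require \(\|A^k\|_{\rm op}\le K\rho^k\).

2. (Error assumption) The \(e_{t,j}\) are i.i.d. and symmetric, with \(P(|e|\le1/2)\ge1/K\) and \(m(1)\ge1/K\). Moreover, \(m(\varepsilon r)\le K\varepsilon^\alpha m(r)\) for \(0<\varepsilon,r\le1\).

**Remark 1.** For fixed \(p\), assumption 1 holds for some \(K,\rho\) whenever \(A\) has spectral radius below one. It is a row-wise geometric version of the usual summability condition for heavy-tailed linear processes [13]. Exact sparsity and irrepresentability are not required. When \(\gamma<1/2\), one series may drive all the others. The number \(\alpha\) is only a lower bound on the tail index, so one class can contain both Gaussian and Cauchy innovations.

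The estimator uses tuning constants \(\kappa,H,D,r_0\), which will depend only on the class constants. Put
\[
M=K^{1/\gamma},\quad \Lambda=\kappa^4\ell,\quad \lambda=\kappa^3\ell,\quad \varepsilon_0=H^{-1/\alpha},\quad T_1=2\lfloor n/4\rfloor .
\]

*Step 1 (pilot).* Define clipped values \(\tilde x_{t,j}=\psi(r_0x_{t,j})\) and flags \(z_{t,j}=1(|r_0x_{t,j}|>1/M)\). Let \(I_0\) be the set of even times in \((0,T_1]\). For each \(i\), solve the convex program
\[
\min\ \sum_{t\in I_0}\big(|\tilde x_{t,i}-b\tilde x_{t-1}|-wz_{t-1}\big)_+^2
\quad\text{over }\|b\|_1\le M,\ w\ge0,\ \|w\|_1\le D. \tag{4}
\]
Set \(B^{(0)}_{ij}=b_j1(|b_j|>2\varepsilon_0/3)\). The vector \(w\) learns which flags should excuse an observation from being fitted.

*Step 2 (whitening and refitting).* Let \(N_k=2^{k-1}\lceil H\Lambda\rceil\) and \(T_{k+1}=T_k+2N_k\). Let \(I_k\) be the set of even times in \((T_k,T_{k+1}]\), and let \(J\) be the largest \(k\) with \(N_k\le n/8\). Then \(T_{J+1}\le n\). Define
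\[
\hat r(N,\Lambda)=\max\Big\{r\in[0,1]:\sum_{t=1}^N\psi(rx_{t,1})^2\le\Lambda\Big\},\qquad \hat r_k=\hat r(N_k,\Lambda).
\]
For \(k=1,\dots,J\), form the residuals \(v_t=x_t-B^{(k-1)}x_{t-1}\). For every \(i,j\), solve the scalar Huberized LASSO problem
\[
B^{(k)}_{ij}\in\arg\min_a\sum_{t\in I_k}\min\Big(\hat r_k,\frac1{|v_{t-1,j}|}\Big)L\big(v_{t,i}-(a-B^{(k-1)}_{ij})v_{t-1,j}\big)+2\lambda|a|. \tag{5}
\]

The *whitened Huberized LASSO* is \(\hat A=B^{(J)}\). Computing it takes \(p\) convex quadratic programs and \(O(p^2n\log n)\) further operations.

Some ingredients are familiar. The weights in (5) are of Mallows type [14]. Regression on an estimated innovation is an orthogonal score construction, as in [15, 16]. The variable \(w\) in (4) resembles the linear programming relaxation of group testing [17].

**Theorem 2.1.** *There are tuning constants and a constant \(C_0\), depending only on the class constants, with the following property. Under assumptions 1 and 2, if \(n\ge C_0\log p\), then with probability at least \(1-1/p\), every \(\hat A_{ij}\) lies in the closed interval between \(0\) and \(A_{ij}\), and*
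\[
\max_{i,j}|\hat A_{ij}-A_{ij}|\le C_0r_n .
\]

On this event, a row with \(s\) non-zero entries satisfies \(\|\hat A_i-A_i\|_q\le C_0s^{1/q}r_n\) for every \(q>0\). The next theorem gives matching lower bounds. They hold for each innovation law separately, even when that law is known.

**Theorem 2.2.** *Let \(e\) satisfy assumption 2 and have a density \(f\) with finite Fisher information. There is \(c_0>0\), depending only on \(f\) and the class constants, such that the following holds for \(n\ge K\log p\).*

1. *For any estimator \(\tilde A\), there is a matrix \(A\) satisfying assumption 1, with entries in \(\{0,c_0r_n\}\), for which*
\[
P\Big(\max_{i,j}|\tilde A_{ij}-A_{ij}|<c_0r_n/2\Big)\le \exp(-\sqrt p/12).
\]
*The same statement holds for the event \(\operatorname{supp}(\tilde A)=\operatorname{supp}(A)\).*

2. *Suppose also that the Kullback–Leibler divergence of \(f(\cdot-y)\) from \(f\) is at most a constant times \(\log(1+y^2)\). Let \(p\) be sufficiently large and \(1\le s\le\min(\sqrt p,\rho r_n^{-\gamma})\). For any \(\tilde A\), there is a matrix \(A\) satisfying assumption 1, with \(s\) non-zero entries, for which \(\|\tilde A_1-A_1\|_q\ge (s/4)^{1/q}c_0r_n/2\) with probability at least \(1/3\).*

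### 2.2. Model selection consistency

Theorem 2.1 excludes both false selections and sign errors, which gives the following.

**Corollary 2.3.** *Under the conditions of Theorem 2.1, if every non-zero entry of \(A\) exceeds \(C_0r_n\) in absolute value, then \(P(\operatorname{sgn}\hat A=\operatorname{sgn}A)\ge1-1/p\).*

By Theorem 2.2, the order \(r_n\) cannot be lowered. Adaptive penalty weights, which suffice in [1], do not suffice here.

**Proposition 2.4.** *Suppose \(e\) is symmetric, \(y^\nu P(|e|>y)\) has a finite positive limit as \(y\to\infty\) for some \(0<\nu<2\), and \(p\ge n^3\). Let \(A_{2k,2k-1}=a\in(0,1]\) for \(k\le p/2\), with all other entries zero. With probability tending to one, no choice of the weights \(\lambda_{ij}\), even with knowledge of \(A\), gives a solution of (2) with the sign pattern of \(A\).*

### 2.3. Asymptotic normality

For a single coefficient, the factor \(\log p\) can be almost entirely removed. Let \(B\) be the whitened Huberized LASSO computed from \(x_0,\dots,x_{T_1}\), and put \(v_t=x_t-Bx_{t-1}\). Let \(I\) be the set of even times in \((3n/4,n]\), let \(r=\hat r(|I|,\Lambda_n)\), and define
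\[
Z_t(a)=\psi(rv_{t-1,j})\,\psi\big(v_{t,i}-(a-B_{ij})v_{t-1,j}\big). \tag{6}
\]

**Theorem 2.5.** *Suppose assumptions 1 and 2 hold, \(\log p=n^{o(1)}\), \(\Lambda_n\to\infty\) and \(\Lambda_n=n^{o(1)}\). For any deterministic sequence of entries \((i,j)\),*
\[
\frac{\sum_{t\in I}Z_t(A_{ij})}{\big(\sum_{t\in I}Z_t(A_{ij})^2\big)^{1/2}}\Rightarrow N(0,1).
\]
*For fixed \(z>0\), the confidence set \(\{a:|\sum_IZ_t(a)|\le z(\sum_IZ_t(a)^2)^{1/2}\}\) has diameter \(O_P(m^{-1}(\Lambda_n/n))\).*

**Remark 2.** If \(P(|e|>y)\asymp y^{-\nu}\) with \(\nu<2\), the diameter is \(O_P((\Lambda_n/n)^{1/\nu})\). Since \(\Lambda_n\) may diverge arbitrarily slowly, this comes arbitrarily close to the scalar rate of [2].

## 3. EXAMPLES

We evaluate (3) analytically for the two families of errors simulated in [1].

1. *Symmetric Gaussian mixtures.* Any fixed non-degenerate law with finite variance has \(m(r)\asymp r^2\) on \((0,1]\). Assumption 2 therefore holds for a finite Gaussian mixture, and the Gaussian rate is attained.

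2. *Student-\(t\) errors with \(\nu>0\) degrees of freedom.* The identity \(m(r)=2r^2\int_0^{1/r}yP(|e|>y)\,dy\) gives Table 1. Assumption 2 holds for any \(\alpha<\min(\nu,1)\) and large enough \(K\). Both parts of Theorem 2.2 apply, because \((\log f)''\) is bounded and \(\log(f(x)/f(x+y))\le C\log(2+y^2)\).

**Table 1.** Minimax entrywise rates.

| Innovations | Order of \(m(r)\) | Order of \(r_n\) |
|---|---|---|
| Gaussian mixture, or \(t_\nu\) with \(\nu>2\) | \(r^2\) | \((\ell/n)^{1/2}\) |
| \(t_2\) | \(r^2\log(2/r)\) | \((\ell/(n\log(n/\ell)))^{1/2}\) |
| \(t_\nu\) with \(\nu<2\) | \(r^\nu\) | \((\ell/n)^{1/\nu}\) |
| Cauchy | \(r\) | \(\ell/n\) |

For instance, recovering a graph with edge weights of small size \(a\) takes on the order of \(a^{-2}\log p\) observations under Gaussian noise. Under Cauchy noise it takes on the order of \(a^{-1}\log p\). The same estimator, with the same tuning, achieves both.

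## 4. CONCLUSIONS AND DISCUSSIONS

The gain that heavy tails bring to scalar autoregression survives in dimensions exponential in the sample size. The only cost is that \(n\) is replaced by \(n/\log p\). A Huberized LASSO realizes this gain once it is applied to estimated innovations, one entry at a time.

Two limitations remain. The tuning constants depend on the class constants and have not been optimized for practical use. The proofs also rely on symmetry and on independence among the coordinates of \(e_t\). The optimal rate under contemporaneous dependence, or with several lags, is left open.

## 5. PROOFS

Unless stated otherwise, \(C\) and \(c\) denote positive constants depending only on the class constants. In particular, they do not depend on the tuning constants.

### 5.1. Preliminary bounds

We use the elementary inequalities
\[
|\psi(x+y)|\le|\psi(x)|+|\psi(y)|,\qquad |\psi(x+y)-\psi(x)|\le2|\psi(y)|,
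\]
and \(|\psi(ay)|\le a|\psi(y)|\) for \(a\ge1\). For \(0<r'\le r\le1\) and \(a\ge0\), assumption 2 then gives
\[
\frac{r^2}{K}\le m(r)\le Kr^\alpha,\qquad m(ar)\le K(a^\alpha+a^2)m(r),\qquad \frac r{r'}\le\Big(\frac{Km(r)}{m(r')}\Big)^{1/\alpha}. \tag{7}
\]
Since \(P(|e|>y)\le m(1/y)\), we have \(E|e|^\gamma\le C\). The expansion \(x_t=\sum_{k\ge0}A^ke_{t-k}\) then gives \(E|x_{t,j}|^\gamma\le C\). By symmetry, for every real \(y\),
\[
E\psi(r(e+y))^2\ge m(r)/2,\qquad |E\psi(r(e+y))|\le|\psi(ry)|. \tag{8}
\]

Let \(\|u\|_*=\|u\|_1\) if \(\gamma<1/2\), and \(\|u\|_*=\|u\|_2\) otherwise. Assumption 1 implies
\[
\|uA^k\|_\alpha^\alpha\le C\rho^k\|u\|_\alpha^\alpha,\qquad \|uA^k\|_1\le C\rho^k\|u\|_1,\qquad \|uA^k\|_*\le C\rho^k\|u\|_*. \tag{9}
\]

Call a matrix \(B\) *\(\varepsilon\)-accurate* if \(|A_{ij}-B_{ij}|\le\min(|A_{ij}|,\varepsilon)\) for all \(i,j\). A row \(u\) of \(A-B\) then satisfies \(\|u\|_q^q\le K\varepsilon^{q-\gamma}\) for \(q\ge\gamma\). Hence, for \(\varepsilon\le1\),
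\[
\|u\|_\alpha^\alpha\le C\varepsilon^\zeta,\qquad \|u\|_*^2\le C\varepsilon^{1+\zeta}, \tag{10}
\]
where \(\zeta=\min(\alpha-\gamma,1-2\gamma)\) if \(\gamma<1/2\), and \(\zeta=\alpha-\gamma\) otherwise.

Put \(g_r(y)=|\psi(ry)\psi(y)|\). The first lemma controls how often a linear form of the process is large.

**Lemma 5.1.** *Let \(I\) be a set of \(N\) times, all at least \(T\). Let \(r\in(0,1]\) and \(u\) be \(\mathcal F_T\)-measurable, with \(\|u\|_\alpha\le C\). Put \(\omega=\sum_{t\in I}\min(1,\rho^{t-T}\|x_T\|_\infty)\). Given \(\mathcal F_T\), each of the following bounds holds with probability at least \(1-\exp(-\tau)\):*
\[
\sum_{t\in I}\psi(rux_t)^2\le C\big(Nm(r)\|u\|_\alpha^\alpha+\omega+\tau\big),
\]
\[
\sum_{t\in I}g_r(ux_t)\le C\big(Nm(r)(\|u\|_\alpha^\alpha+\|u\|_*^2/r)+\omega+\tau\big).
\]
*For deterministic \(r,u\), they hold unconditionally with \(\omega=0\).*

*Proof.* We first treat a single innovation vector. Separate the event that some \(|u_je_{0,j}|\) exceeds one. The truncated summands are centered and independent, so
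\[
E\psi(ue_0)^2\le\sum_jm(|u_j|). \tag{11}
\]
Checking the ranges \(|y|\le1\), \(1<|y|\le1/r\) and \(|y|>1/r\) shows that
\[
g_r(y)\le r\psi(y)^2+r\int_r^1\psi(ay)^2a^{-2}\,da .
\]
Apply (11), then (7) in the form \(m(a|u_j|)\le Km(r)\{(a|u_j|/r)^\alpha+(a|u_j|/r)^2\}\), and integrate. Since \(\alpha<1\),
\[
Eg_r(ue_0)\le Cm(r)(\|u\|_\alpha^\alpha+\|u\|_2^2/r).
\]
Similarly, \(E\psi(rue_0)^2\le Cm(r)\|u\|_\alpha^\alpha\), because \(\|u\|_\alpha\) is bounded.

Let \(g\) be either \(\psi(r\,\cdot)^2\) or \(g_r\), and let \(\mu\) be the factor multiplying \(N\) in the corresponding claim. All expectations below are conditional on \(\mathcal F_T\). By (9), \(Eg(uA^ke_s)\le C\rho^k\mu\) for \(s>T\). The function \(g\) takes values in \([0,1]\), is nondecreasing in \(|y|\), and satisfies \(g(y)\le|y|\) and \(g(ay)\le a^2g(y)\) for \(a\ge1\).

Choose \(\theta>1\) with \(\theta^3\rho<1\). Let \(\pi_k=(1-1/\theta)\theta^{-k}/2\), so that \(\sum_{k\ge0}\pi_k=1/2\). Expand
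\[
ux_t=uA^{t-T}x_T+\sum_{k<t-T}uA^ke_{t-k}.
\]
A weighted average is at most its largest term. Therefore
\[
\sum_{t\in I}g(ux_t)\le C\omega+\sum_{s>T}Y_s,\qquad Y_s=\sum_{k\ge0:\,s+k\in I}g(uA^ke_s/\pi_k).
\]
The \(Y_s\) are conditionally independent. In \(Y_s\), the terms with index below \(k\) sum to at most \(k\). Telescoping, and using \(\theta^y-1\le(\theta-1)y\) on \([0,1]\), gives
\[
\theta^{Y_s}-1\le(\theta-1)\sum_{k\ge0:\,s+k\in I}\theta^kg(uA^ke_s/\pi_k).
\]
Each \(k\) occurs for at most \(N\) values of \(s\). Consequently
\[
E\theta^{\sum_sY_s}\le\exp\Big(CN\mu\sum_k\theta^{3k}\rho^k\Big)\le\exp(CN\mu).
\]
Markov's inequality proves both bounds. For deterministic \(r,u\), use the infinite expansion of \(x_t\), which has no initial term. ∎

**Lemma 5.2.** *If \(\Lambda\ge C\tau\) and \(N\ge8K\Lambda\), then \(c\Lambda\le Nm(\hat r(N,\Lambda))\le8\Lambda\) with probability at least \(1-2\exp(-\tau)\).*

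*Proof.* By continuity, choose \(r_-<r_+\le1\) with \(Nm(r_-)=c\Lambda\) and \(Nm(r_+)=8\Lambda\). Let \(W(r)=\sum_{t=1}^N\psi(rx_{t,1})^2\). For small \(c\), Lemma 5.1 gives \(W(r_-)<\Lambda\) with probability at least \(1-\exp(-\tau)\).

By (8), the summands of \(W(r_+)\) have conditional means at least \(m(r_+)/2\). Since \(\exp(-y)\le1-y/2\) on \([0,1]\), we get \(E\exp(-W(r_+))\le\exp(-2\Lambda)\). Thus \(P(W(r_+)\le\Lambda)\le\exp(-\Lambda)\). Monotonicity of \(W\) finishes the proof. ∎

### 5.2. The pilot

**Lemma 5.3.** *For every \(\varepsilon_0\in(0,1)\) there are \(D,r_0,C_1\), depending only on \(\varepsilon_0\) and the class constants, such that for \(n\ge C_1\ell\) the matrix \(B^{(0)}\) is \(\varepsilon_0\)-accurate with probability at least \(1-4p^{-8}\).*

*Proof.* Fix \(i\), and write \(\beta=A_i\), \(N=|I_0|\) and \(\mu=m(r_0)\). For \(\eta\in(0,1)\), put \(S=\{j:|\beta_j|>\eta\}\) and \(D=(1+M)K\eta^{-\gamma}\). Then \(\|\beta\|_1\le M\) and \((1+M)|S|\le D\). We will choose \(\eta\) small, then \(r_0\) small, and finally \(N/\ell\) large.

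*(a) Passing to conditional expectations.* Let \(Q(b,w)\) be the objective in (4) divided by \(N\). Define \(\bar Q(b,w)\) by replacing its \(t\)th summand with its conditional expectation given \(\mathcal F_{t-2}\).

We apply Maurey's argument [18]. The feasible set is a polytope with at most \(2p(p+1)\) vertices. Write a feasible point as the mean of a random vertex, and average \(k\) independent copies of that vertex. All features are bounded by one, and the loss is \(C\)-Lipschitz in \((b\tilde x,wz)\). So replacing the point by this average changes both \(Q\) and \(\bar Q\) by at most \(CD/\sqrt k\) in expected absolute value.

There are at most \((2p(p+1))^k\) possible averages. Azuma's inequality along the even times and a union bound give, with probability at least \(1-p^{-9}\),
\[
\sup|Q-\bar Q|\le CD/\sqrt k+C\sqrt{k\ell/N}. \tag{12}
\]

We may view \(\bar Q\) as an expectation \(\bar E\) under the following law \(\bar P\). Draw \(h\) uniformly from the list \((Ax_{t-2})_{t\in I_0}\). Independently draw a fresh innovation vector \(e'\) and a fresh scalar innovation \(e\), and put \(x'=h+e'\). The response is \(\psi(r_0\beta x'+r_0e)\), and the features \(\tilde x,z\) are computed from \(x'\).

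Take \(\ell/N\le\mu\eta^{\alpha-\gamma}\). Lemma 5.1 applied to \(uA\) with \(\tau=9\ell\), together with (11), gives
\[
\bar E\psi(r_0uh)^2+\bar E\psi(r_0ux')^2\le
\begin{cases}C\mu,&u=\beta\text{ or a coordinate vector},\\ C\mu\eta^{\alpha-\gamma},&u=\beta_{S^c}.\end{cases} \tag{13}
\]
Over all \(i\), (12) and (13) fail with probability at most \(4p^{-8}\). Assume from now on that they hold. In particular, \(\bar E\,wz\le CD\mu\) for every feasible \(w\).

*(b) Removing the response noise.* For \(a\ge0\), let \(\phi_a(y)=(|y|-a)_+^2\). Its second derivative is \(0\) on an interval of length \(2a\) and \(2\) elsewhere. Hence
\[
\xi^2-2a|\xi|\le\tfrac12\{\phi_a(y+\xi)+\phi_a(y-\xi)\}-\phi_a(y)\le\xi^2. \tag{14}
\]
We also have
\[
|\psi(x+y)-\psi(x)-\psi(y)|\le2|\psi(x)\psi(y)|.
\]
Indeed, the left side vanishes if \(|x|,|y|\le1/2\), and it never exceeds \(\min(|\psi(x)|,|\psi(y)|)\).

By (13) and independence, the response is therefore within \(C\mu\) of \(\psi(r_0\beta x')+\psi(r_0e)\) in \(L^2(\bar P)\). The function \(\sqrt{\phi_a}\) is 1-Lipschitz, and all residuals have \(L^2(\bar P)\) norm at most \(C\sqrt\mu\). This replacement thus changes \(\bar Q\) by at most \(C\mu^{3/2}\). Now apply (14) with the symmetric variable \(\xi=\psi(r_0e)\). Uniformly over feasible points,
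\[
|\bar Q(b,w)-\mu-G(b,w)|\le CD\mu^{3/2},\qquad G(b,w):=\bar E\phi_{wz}\big(\psi(r_0\beta x')-b\tilde x\big). \tag{15}
\]

*(c) A feasible point with small loss.* Take \(b=\beta_S\) and \(w_j=(1+M)1(j\in S)\). If some flag in \(S\) is raised, the integrand of \(G\) is zero. Otherwise \(b\tilde x=r_0\beta_Sx'=\psi(r_0\beta_Sx')\), and the integrand is at most \(4\psi(r_0\beta_{S^c}x')^2\). By (13), this point has \(G\le C\mu\eta^{\alpha-\gamma}\).

*(d) Small loss forces accuracy.* Fix a feasible \((b,w)\) and an index \(j\), and put \(d=\beta_j-b_j\). Consider the event
\[
\mathcal E=\{|r_0h_j|\le1/(2M),\ |r_0(\beta x'-\beta_je'_j)|\le1/2\}.
\]
It does not involve \(e'_j\). By (13), \(\bar P(\mathcal E)\ge1-C\mu\ge1/2\) for small \(r_0\).

On \(\mathcal E\cap\{|r_0e_j'|\le1/(2M)\}\), we have \(z_j=0\), and neither \(r_0x'_j\) nor \(r_0\beta x'\) is clipped. The integrand of \(G\) is then \(\phi_a(y+dr_0e'_j)\), where \(y\) and \(a=\sum_{l\ne j}w_lz_l\) do not involve \(e'_j\). Average over the sign of \(e'_j\) and use (14) to obtain
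\[
G(b,w)\ge\tfrac12d^2E[r_0^2e^2;\,|r_0e|\le1/(2M)]-CD\mu^{3/2}.
\]
To bound the truncated moment, let \(r'=2Mr_0\) and \(r''=(2K)^{1/\alpha}r'\), with \(r_0\) so small that \(r''\le1\). Assumption 2 gives \(m(r'')\ge2m(r')\). Hence
\[
\mu\le m(r')\le m(r'')-m(r')\le(r'')^2E[e^2;\,|e|\le1/r'].
\]
It follows that \(G(b,w)\ge cd^2\mu-CD\mu^{3/2}\).

*(e) Conclusion.* By (15), (c) and (d), every minimizer of (4) satisfies
\[
\|b-\beta\|_\infty^2\le C\big(\eta^{\alpha-\gamma}+D\sqrt\mu+\mu^{-1}\sup|Q-\bar Q|\big).
\]
Recall that \(r_0^2/K\le\mu\le Kr_0^\alpha\). Choosing \(\eta\), \(r_0\), the integer \(k\) in (12), and \(C_1\) in this order makes \(\|b-\beta\|_\infty\le\varepsilon_0/3\).

An entry that survives thresholding has \(|\beta_j|>\varepsilon_0/3\) and error at most \(\varepsilon_0/3\). Any other entry has error \(|\beta_j|\le\varepsilon_0\). Thus \(B^{(0)}\) is \(\varepsilon_0\)-accurate. ∎

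### 5.3. One refitting step

Let \(T\) be even, and let \(I\) consist of \(N\) even times greater than \(T\). Let \(B\), \(\varepsilon\) and \(r\in(0,1]\) be \(\mathcal F_T\)-measurable, with \(B\) being \(\varepsilon\)-accurate. Put \(\Delta=A-B\) and \(v_t=x_t-Bx_{t-1}\). Fix \(i,j\) and define
\[
U_t=\Delta_jx_{t-2},\qquad V_t=(\Delta_iA-\Delta_{ij}\Delta_j)x_{t-2},\qquad R_t=\sum_{l\ne j}\Delta_{il}e_{t-1,l}.
\]
Then \(v_{t-1,j}=e_{t-1,j}+U_t\), and the summand (6) is exactly
\[
Z_t(A_{ij}-d)=\psi(rv_{t-1,j})\,\psi(e_{t,i}+R_t+V_t+dv_{t-1,j}). \tag{16}
\]
The score \(S(d)=\sum_IZ_t(A_{ij}-d)\) is nondecreasing in \(d\). Let \(\bar S(d)\) be the sum of the conditional means of its terms given \(\mathcal F_{t-2}\). Set
\[
\Gamma=\sum_I\{g_r(U_t)+g_r(V_t)\},\qquad \Gamma'=\sum_I\psi(V_t)^2.
\]
By (9), the row vectors defining \(U_t\) and \(V_t\) both satisfy (10). Apply Lemma 5.1 at the times \(t-2\), with \(\omega\) defined for those times. With conditional probability at least \(1-3\exp(-\tau)\),
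\[
\Gamma\le C\{Nm(r)\varepsilon^\zeta(1+\varepsilon/r)+\omega+\tau\},\qquad \Gamma'\le C(N\varepsilon^\zeta+\omega+\tau). \tag{17}
\]

**Lemma 5.4.** *If \(\varepsilon\le c\), then*
\[
|\bar S(0)|\le\Gamma,\qquad \pm\bar S(\pm r)\ge\frac{(N-64\Gamma')m(r)}{32K}-\Gamma,
\]
\[
\sum_IE[\psi(rv_{t-1,j})^2\mid\mathcal F_{t-2}]\le2Nm(r)+2\Gamma.
\]

*Proof.* Condition on \(\mathcal F_{t-2}\), which fixes \(U_t\) and \(V_t\). The variable \(e_{t,i}+R_t\) is symmetric and independent of \(v_{t-1,j}\). Let \(\Psi(y)=E\psi(e_{t,i}+R_t+y)\). This function is odd, nondecreasing, 1-Lipschitz and bounded by one, so \(|\Psi|\le|\psi|\).

By (8), the mean of (16) at \(d=0\) has absolute value at most \(|\psi(rU_t)\psi(V_t)|\le g_r(U_t)+g_r(V_t)\). This proves the first claim.

By (11), \(E\psi(R_t)^2\le C\varepsilon^\zeta\), so \(P(|R_t|\le1/4)\ge1/2\). Hence \(\Psi'\ge1/(2K)\) almost everywhere on \((-1/4,1/4)\). The product
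\[
\psi(y)\{\Psi(V_t+y)-\Psi(V_t)\}
\]
is always nonnegative. If \(|V_t|\le1/8\), it is at least \(\psi(y)^2/(16K)\). Take \(y=\pm rv_{t-1,j}\) and use (8). At most \(64\Gamma'\) times have \(|V_t|>1/8\), so the second claim follows.

The last claim follows from subadditivity of \(|\psi|\) and from \(\psi(rU_t)^2\le g_r(U_t)\). ∎

We also use Freedman's inequality [19]. Let \(W\) be a sum of martingale differences bounded by two, and let \(\langle W\rangle\) be the sum of their conditional variances. Then
\[
P\big(|W|>C(\sqrt{y\tau}+\tau),\ \langle W\rangle\le y\big)\le2\exp(-\tau). \tag{18}
\]
This applies to \(S(d)-\bar S(d)\) for \(d\in\{0,\pm r\}\), along the even times. The last claim of Lemma 5.4 bounds \(\langle W\rangle\).

### 5.4. Proof of Theorem 2.1

We take \(\kappa\) large, then \(H\) large depending on \(\kappa\), and then \(D,r_0\) from Lemma 5.3. Put \(\tau=9\ell\).

All the \(\hat r_k\) are \(\mathcal F_{T_1}\)-measurable. By Lemma 5.2, outside an event of probability \(2Jp^{-9}\), we have \(c\Lambda\le N_km(\hat r_k)\le8\Lambda\) for all \(k\). Then (7) gives
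\[
\hat r_k\le CH^{-1/2},\qquad \varepsilon_0\le C\hat r_1,\qquad \hat r_{k-1}\le C\hat r_k\quad(k\ge2).
\]
Markov's inequality gives \(\|x_{T_k}\|_\infty^\gamma\le Cp^{10}\) with probability at least \(1-p^{-9}\). In that case \(\omega\le C\ell\) at stage \(k\).

We show by induction that \(B^{(k)}\) is \(\hat r_k\)-accurate. By Lemma 5.3 or the induction hypothesis, \(B^{(k-1)}\) is \(\varepsilon\)-accurate with \(\varepsilon\le C\hat r_k\). Apply Section 5.3 conditionally on \(\mathcal F_{T_k}\), with \(r=\hat r_k\). For large \(H\), (17) gives
\[
\Gamma\le C(\Lambda H^{-\zeta/2}+\ell)\le C\ell,\qquad 64\Gamma'\le N_k/2.
\]
Lemma 5.4 and (18) now yield
\[
|S(0)|\le C\kappa^2\ell,\qquad \pm S(\pm\hat r_k)\ge(c\kappa^4-C\kappa^2)\ell.
\]
These bounds fail with conditional probability at most \(9p^{-9}\) for each pair \((i,j)\). Since \(\lambda=\kappa^3\ell\), a large \(\kappa\) ensures
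\[
|S(0)|<\lambda,\qquad S(\hat r_k)>\lambda,\qquad S(-\hat r_k)<-\lambda. \tag{19}
\]

A minimizer \(a\) of (5) satisfies \(S(A_{ij}-a)\in\lambda\,\partial|a|\). Monotonicity and (19) give \(|A_{ij}-a|<\hat r_k\). If \(a>0\), then \(S(A_{ij}-a)=\lambda>S(0)\), so \(a<A_{ij}\). Likewise, \(a<0\) implies \(a>A_{ij}\). Thus \(a\) lies between \(0\) and \(A_{ij}\), which completes the induction.

Since \(N_J>n/16\), we have \(m(\hat r_J)\le128\kappa^4\ell/n\). By (7), \(\hat r_J\le C_0r_n\). Finally, \(J\le\log_2n\le2p\), so the total failure probability is at most \(4p^{-8}+2p(3+9p^2)p^{-9}\le1/p\). ∎

### 5.5. Proof of Theorem 2.2

Here constants may also depend on \(f\). Put \(r=c_0r_n\), so that \(m(r)\le Kc_0^\alpha\ell/n\).

*Part 1.* Let \(A_{2k,2k-1}=r\theta_k\) for \(k\le p/2\), where the \(\theta_k\) are independent and uniform on \(\{0,1\}\). Set all other entries to zero. Then \(A^2=0\), and assumption 1 holds for small \(c_0\).

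Reveal the odd coordinates of \(x_{-1}\) as well. The data split into independent experiments, one for each \(k\). The informative part of each consists of \(n+1\) independent copies of \((e',r\theta_ke'+e)\), where \(e'\) is an independent copy of \(e\).

Finite Fisher information gives \(\int\sqrt{f(x)f(x-y)}\,dx\ge1-C\psi(y)^2\). The Hellinger affinity between the two hypotheses is therefore at least \((1-Cm(r))^{n+1}\). By Cauchy–Schwarz, the Bayes error is at least one quarter of the squared affinity. For small \(c_0\), this is at least \(p^{-1/2}/4\).

The posterior factorizes over \(k\). Hence any rule identifies all the \(\theta_k\) with probability at most
\[
(1-p^{-1/2}/4)^{\lfloor p/2\rfloor}\le\exp(-\sqrt p/12).
\]
Either event in the statement would identify all of them.

*Part 2.* Form \(s\) disjoint groups of \(G=\lfloor(p-1)/s\rfloor\) indices from \(\{2,\dots,p\}\). In the first row of \(A\), put the value \(r\) at one uniform position in each group, independently. Set all other entries to zero. Again \(A^2=0\), and \(sr^\gamma\le\rho\) implies assumption 1.

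For \(y\ge1\) we have \(P(|re|>y)\le m(r/y)\le Ky^{-\alpha}m(r)\). Integration gives \(E\log(1+r^2e^2)\le Cm(r)\).

Fix one group. Reveal the positions in all other groups, and the values \(x_{-1,j}\) for \(j\ge2\). Each of the \(G\) remaining laws has divergence at most \(C(n+1)m(r)\le Cc_0^\alpha\ell\) from the law in which this group has no non-zero entry. Since \(\log G\ge\ell/3\) for large \(p\), Fano's inequality shows that the position is misidentified with probability at least \(1/2\) when \(c_0\) is small.

Decode each position as that of the largest entry of \(\tilde A_1\) in its group. The expected number of mistakes is at least \(s/2\), so there are at least \(s/4\) with probability at least \(1/3\). Each mistake forces an error of at least \(r/2\) in its group. ∎

### 5.6. Proof of Proposition 2.4

Choose \(q\) with \(\nu/2<q<\min(\nu,1)\), and put \(y=(2nE|e|^q)^{1/q}\). Fix \(k\) and write \(\xi_t=x_{t-1,2k-1}=e_{t-1,2k-1}\). Consider the event that, for some \(1\le t\le n\),
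\[
y\le\xi_t\le2y,\qquad e_{t,2k}\le-3y,\qquad \sum_{s\ne t}|\xi_s|<y.
\]
Markov's inequality for \(\sum_s|\xi_s|^q\) shows that the last condition has probability at least \(1/2\). The three conditions are independent, and different \(t\) give disjoint events. So the event has probability at least a constant times \(ny^{-2\nu}\asymp n^{1-2\nu/q}\gg n^{-3}\). These events are independent across \(k\). With probability tending to one, one of them occurs.

For that \(k\), suppose a solution of (2) for row \(2k\) has the correct signs. Its only non-zero coefficient is some \(b>0\), and optimality requires
\[
\sum_s\xi_s\psi(x_{s,2k}-b\xi_s)\ge0.
\]
The residual at time \(t\) is at most \(-y\le-1\). The sum is therefore at most \(-y+\sum_{s\ne t}|\xi_s|<0\), a contradiction. ∎

### 5.7. Proof of Theorem 2.5

Put \(T=T_1\), \(N=|I|\) and \(\tau=\Lambda_n^{1/4}\). By Theorem 2.1, Lemma 5.2 and (7), with probability tending to one, \(B\) is \(\varepsilon\)-accurate with \(\varepsilon=Cr_n\), and \(Nm(r)\asymp\Lambda_n\). We work on this \(\mathcal F_T\)-measurable event.

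By (7), \(\varepsilon\le C\sqrt{\ell/n}\) and \(\varepsilon/r\le C\ell^{1/\alpha}\). Hence \(\varepsilon^\zeta(1+\varepsilon/r)\le n^{-c}\) for large \(n\). Also \(\omega=o_P(1)\), because \(I\) starts at least \(n/4\) steps after \(T\) and \(\log(1+\|x_T\|_\infty)=O_P(\ell)\). Thus (17) gives
\[
\Gamma=o_P(\sqrt{\Lambda_n}),\qquad \Gamma'=o_P(N).
\]

Let \(Z_t^0=\psi(re_{t-1,j})\psi(e_{t,i})\) and \(W_t=Z_t(A_{ij})-Z_t^0\). By (16),
\[
|W_t|\le2|\psi(rU_t)|+2|\psi(re_{t-1,j})\psi(R_t+V_t)|.
\]
Therefore
\[
\sum_IE[W_t^2\mid\mathcal F_{t-2}]\le C\Gamma+Cm(r)(N\varepsilon^\zeta+\Gamma')=o_P(\Lambda_n).
\]
The conditional means of the \(W_t\) sum to \(\bar S(0)\), which is \(o_P(\sqrt{\Lambda_n})\) by Lemma 5.4. Stop the sums before the accumulated conditional second moment exceeds \(\eta\Lambda_n\), apply the Chebyshev and Markov inequalities, and let \(\eta\downarrow0\). This gives
\[
\sum_IW_t=o_P(\sqrt{\Lambda_n}),\qquad \sum_IW_t^2=o_P(\Lambda_n).
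\]

Given \(\mathcal F_T\), the \(Z_t^0\) are i.i.d., centered and bounded by one. Their total variance is \(Nm(r)m(1)\asymp\Lambda_n\to\infty\). Lindeberg's theorem applies to their sum, and Chebyshev's inequality gives \(\sum_I(Z_t^0)^2/(Nm(r)m(1))\to1\) in probability. The normal limit follows.

Finally, Lemma 5.4 and (18) give \(\pm S(\pm r)\ge c\Lambda_n\) with probability tending to one. Simultaneously for all \(a\),
\[
\sum_IZ_t(a)^2\le\sum_I\psi(rv_{t-1,j})^2=O_P(\Lambda_n).
\]
By monotonicity of \(S\), the confidence set lies in \([A_{ij}-r,A_{ij}+r]\) with probability tending to one. By (7), \(r\le Cm^{-1}(\Lambda_n/n)\). ∎
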